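# Regret of DONUT: A Short Proof With the Corrected Dependence on the Number of Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—DONUT, due to Wang, Shao, and Lui, selects up to $n$ of $N$ language models per round while learning their accuracies, limiting user impatience, and respecting an energy budget. We give a short, self-contained proof of its regret bound for i.i.d. availabilities and energy costs. The proof is a chain of four inequalities. It uses no optimal stationary policy, no auxiliary policy, and no splitting of the overestimation error over confidence events. The bound as printed is false: its square-root term lacks a factor $\sqrt N$. We show that a factor of this order is necessary, and prove the bound with it restored and no other constant increased. The first step of the proof also yields the energy and impatience guarantees for arbitrary bounded costs. The printed impatience bound holds for each model, but needs a factor of order $N$ for the total.**

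***Index Terms*—Constrained bandits, distributed inference, online control, online learning, regret analysis.**

## I. Introduction

A mobile keyboard can obtain next-word suggestions from several language models at the network edge. It must learn which models are accurate, avoid neglecting any of them, and save battery. Wang, Shao, and Lui [1] address these goals with DONUT, which ranks models by an optimistic accuracy estimate, an impatience counter, and an energy queue. Their main theorem, as printed, bounds the time-averaged regret by

$$\frac{C+N\alpha}{nV}+\frac{3N+\pi^2N}{3nT}+4\sqrt{\frac{\log T}{nT}},\tag{1}$$

where $T$ is the horizon, $V,\alpha$ are tuning parameters, and $C$ depends on the energy scale.

Proofs of such bounds are usually long for two reasons. First, the benchmark meets the budget only on average, so it is converted into a stationary policy or a linear program. Second, the estimation error is divided according to whether confidence intervals hold, and each part is bounded separately.

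Both steps can be avoided. The benchmark enters only through its average usage of each model, because a maximum is at least an average. The overestimation of the selected models requires only the variance of a sample mean. The results are as follows.

- *Regret:* For i.i.d. availabilities and costs, we prove (1) with last term $4\sqrt{N\log T/(nT)}$ and a smaller middle term (Theorem 3). For arbitrary bounded costs, the same bound holds against benchmarks that meet the budget in conditional expectation in each round (Remark 3).
- *Energy and Impatience:* For arbitrary bounded costs, we prove the queue bound of [1] on every sample path, and the impatience bound of [1] for each model separately (Theorems 1 and 2).
- *Necessity of the Changes:* Bound (1) and the printed bound on total impatience are false. Our correcting factors $\sqrt N$ and $N$ have the smallest possible order. The i.i.d. assumption on costs, which [1] does not state, cannot simply be dropped from the regret theorem (Section VI).

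## II. Related Works

### A. Bandit Learning With Queues and Ages

Work [2] combines upper confidence bounds (UCB) with virtual queues, and obtains its benchmark from the stationary-policy theory of [7]. Work [3] combines UCB with ages. Its regret proof introduces an auxiliary schedule that knows the true means, and splits the overestimation error using two events per arm. The proof sketch in [1] follows this plan, with an oracle policy, an auxiliary policy, three sub-terms, and two kinds of helper events. We have not seen the online appendices of [1], so our comparison rests on that sketch. The bounds in [3] contain the factors of $N$ that we restore.

The most direct earlier argument we know is that of [4], for linear bandits. It needs no auxiliary policy, and its main terms are a drift term and two estimation terms. It uses a fluid linear program, a lemma showing that the program dominates every feasible policy, and confidence sets for both estimation terms. Work [5] likewise uses a static program, and conditions on a global two-sided confidence event. Work [6] constructs a static benchmark by averaging a policy over time.

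We keep the outline of [4], but remove the program and its domination lemma, and replace the confidence argument for overestimation by Cauchy–Schwarz.

### B. Origins of the Tools

The telescoping in Appendix A is the usual drift calculation for queues [7] and ages [3]. Our benchmark comparison is weak duality at the current multiplier, as used for online allocation in [8]. Treating the two errors of an optimistic index separately in expectation appears in [9]. The union bound over sample counts is from [10], and indexing rewards by their order of observation is standard [11]. We claim none of these tools as new. The contribution is the shorter argument and the corrected statements.

## III. System Model & Problem Formulation

### A. Model Selection

The models are indexed by $\mathcal N=\{0,\dots,N-1\}$. A set $S\subseteq\mathcal N$ is *admissible* if $|S|\le n$, where $1\le n\le N$. Round $t=0,1,\dots$ has three stages.

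1. The device observes availabilities $s(t)\in\{0,1\}^N$ and energy costs $W(t)\in[0,W_{\max}]^N$. The vector $s(t)$ is independent of all earlier rounds, and $\mathbb E s_i(t)=p_i\ge p_{\min}>0$.
2. The device chooses an admissible set $S(t)$. Put $x_i(t)=s_i(t)\mathbf 1\{i\in S(t)\}$. Model $i$ is *served* if $x_i(t)=1$.
3. Clicks $a(t)\in\{0,1\}^N$ are drawn independently of everything so far, with unknown mean $\mu\in(0,1)^N$. The device sees the clicks of the served models.

Coordinates of the same vector may be dependent. We say that *availabilities and costs are i.i.d.* if the pairs $(s(t),W(t))$ have a common law and each is independent of all earlier rounds. Logarithms are natural, and $\sum_t$ runs over $0\le t<T$.

### B. Performance Metrics

The click-through rate (CTR) is $a(t)\cdot x(t)/n$, with expectation $\mathbb E[\mu\cdot x(t)]/n$. The impatience of model $i$ starts at $Z_i(0)=0$ and obeys

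$$Z_i(t+1)=Z_i(t)+1-Z_i(t)x_i(t).\tag{2}$$

The energy used is $\eta(t)=W(t)\cdot x(t)$. For a budget $b>0$, the energy constraint is

$$\limsup_{T\to\infty}\frac1T\sum_t\mathbb E\,\eta(t)\le b.\tag{3}$$

### C. Benchmark and Regret

Take any random sequence of admissible sets, with service vectors $x'(\tau)$ and energies $\eta'(\tau)$, and any $H\ge1$. We call the deterministic pair

$$(y,e)=\frac1H\sum_{\tau=0}^{H-1}\big(\mathbb E\,x'(\tau),\ \mathbb E\,\eta'(\tau)\big),\tag{4}$$

or any limit of such pairs, a *profile*. Every profile has $y\ge0$ and $\sum_i y_i\le n$. Define

$$R^*=\sup_{\text{profiles with }e\le b}\frac{\mu\cdot y}{n},\qquad \mathrm{Reg}(T)=R^*-\frac1{nT}\sum_t\mathbb E[\mu\cdot x(t)].\tag{5}$$

*Remark 1.* The benchmark in [1] is the best CTR of an oracle that knows $\mu$ and respects the budget. Reward and energy may both be averaged over $T$ rounds, or both over the long run. Our $R^*$ is at least the oracle's value under either reading, so Theorem 3 covers both.

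## IV. Algorithm Design

We recall DONUT from [1]. Let $N_i(t)$ count the services of model $i$ before round $t$, and let $\bar\mu_i(t)$ be the mean of the clicks observed in them. Set $\hat\mu_i(0)=0$. For $t\ge1$, set

$$\hat\mu_i(t)=\min\Big\{\bar\mu_i(t)+\sqrt{\log t/N_i(t)},\ 1\Big\},\tag{6}$$

with the usual convention that $\hat\mu_i(t)=1$ if $N_i(t)=0$. The energy queue starts at $Q(0)=0$ and obeys

$$Q(t+1)=\max\{Q(t)+\eta(t)-b,\ 0\}.\tag{7}$$

Given $V,\alpha>0$, DONUT chooses an admissible set maximizing

$$\sum_{i\in S}\big(V\hat\mu_i(t)+\alpha Z_i(t)-Q(t)W_i(t)\big)s_i(t).\tag{8}$$

Ties may be broken by any rule.

## V. Theoretical Analysis

Put
$$C=\tfrac12\max\{(nW_{\max}-b)^2,b^2\},\qquad B=C+N\alpha+nV.$$
Let $0<\epsilon\le b$. This includes every slack $\epsilon$ allowed in [1], where $b-\epsilon$ must be a feasible budget. The theorems are numbered as in [1].

### A. Main Theoretical Results

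**Theorem 1 (Energy).** Under DONUT, for every $T\ge1$ and on every sample path,
$$\frac1T\sum_tQ(t)\le\frac Bb\le\frac{C+N\alpha+nV}{\epsilon},\qquad \frac1T\sum_t\eta(t)\le b+\sqrt{\frac{2B}T}.$$
In particular, (3) holds.

**Theorem 2 (Impatience).** Under DONUT, for every $T\ge1$ and every model $i$,

$$\frac1T\sum_t\mathbb E Z_i(t)\le\Big(\frac N{p_{\min}}+\frac{C+Vn}{\alpha p_{\min}}\Big)\Big(1+\frac{W_{\max}}\epsilon\Big).\tag{9}$$

The time-averaged expected total impatience is therefore at most $N$ times this quantity.

*Proof Sketch of Theorems 1 & 2.* Let $M(t)$ be the maximum in (8) plus $bQ(t)$. By telescoping, its time average is at most $B$. Testing the maximum with $S=\emptyset$ gives Theorem 1, and testing it with $S=\{i\}$ gives Theorem 2. Appendices A and B contain the full proof.

**Theorem 3 (Regret).** Suppose that availabilities and costs are i.i.d. Under DONUT, for every $T\ge1$,

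$$\mathrm{Reg}(T)\le\frac{C+N\alpha}{nV}+\frac{3N}{nT}+4\sqrt{\frac{N\log T}{nT}}.\tag{10}$$

*Proof Sketch of Theorem 3.* Fix a profile with $e\le b$, and consider
$$\mu\cdot y,\qquad \hat\mu(t)\cdot y,\qquad M(t)/V,\qquad \hat\mu(t)\cdot x(t),\qquad \mu\cdot x(t).$$
After summing over $t$ and taking expectations, each quantity is at most the next plus an explicit error. The four reasons are optimism, maximality in (8), telescoping, and Cauchy–Schwarz. Appendices A and C contain the full proof.

*Remark 2.* Since $3<1+\pi^2/3$, the middle term of (10) is smaller than that of (1). The proof uses neither Theorems 1 and 2 nor any slack in the budget.

*Remark 3.* Appendix D proves two variants.

- For arbitrary bounded costs, (10) holds against any benchmark whose expected energy in each round, given all earlier rounds, is at most $b$.
- Suppose exactly $n$ models must be selected, availabilities and costs are i.i.d., and some policy satisfies (3) with budget $b-\epsilon$. Then (3), (9), and (10) still hold, and the time-averaged expected queue is at most $B/\epsilon$.

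### B. Relationship to Earlier Proofs

Table I shows what replaces each earlier construction.

**TABLE I. Steps of the regret proof**

| Task | Earlier proofs | This proof |
|---|---|---|
| Handle the average budget | Stationary policy or static program [2], [4], [5], [6] | Average one linear inequality |
| Compare decisions | Auxiliary policy with true means [1], [3] | Direct comparison, as in [4] |
| Bound overestimation | Helper events or confidence sets [1], [3], [4], [5] | Cauchy–Schwarz and variance at most $1/(4k)$ |
| Bound underestimation | Confidence bound | One one-sided Hoeffding bound |

The variance argument also removes the need to track constants closely. Bounding the sampling error by the confidence radius pays for that radius twice, which already uses the whole constant $4$ in (10). We pay for it once, and the remaining room absorbs a plain union bound.

## VI. Counterexamples

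All three examples have $n=1$, $\alpha=1$, and $s_i(t)\equiv1$. The first two also have $W_i(t)\equiv W_{\max}=1$, $b=2$, and $\epsilon=1$, so that $Q(t)\equiv0$ and $C=2$.

### A. The Regret Bound Needs the Factor $\sqrt N$

Let $T$ be large. Put $V=T$, $m=\lceil T/\log T\rceil$, and $N=2m$. Let $\mu_0=3/4$ and $\mu_i=1/4$ for $i\ne0$, so that $R^*=3/4$.

For $3\le t<T$, a model with $\hat\mu_i(t)<1$ has been served more than $\log t$ times. There are at most $t/\log t\le m$ such models. Hence at least $m$ models have $\hat\mu_i(t)=1$.

Suppose that consecutive services of model $0$ occur in rounds $2\le\tau<t<T$ with $t-\tau<m$. Some model $j$ with $\hat\mu_j(t)=1$ was not served in rounds $\tau,\dots,t-1$. Then $Z_j(t)>t-\tau=Z_0(t)$, so $j$ has strictly larger weight than model $0$ in round $t$. This is a contradiction.

Model $0$ is therefore served at most $3+T/m\le3+\log T$ times, and $\mathrm{Reg}(T)\ge1/2-o(1)$. Yet every term of (1) tends to zero. Since $\sqrt{\log T/T}\sim\sqrt{2/N}$, multiplying the last term of (1) by any factor $o(\sqrt N)$ still gives a false bound.

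### B. The Total Impatience Bound Needs the Factor $N$

In [1], the right side of (9) is stated as a bound on total impatience. With $V=1$, it equals $2N+6$.

For $k<t$, a model with $Z_i(t)\le k$ was served in one of the last $k$ rounds, so there are at most $k$ such models. For $t\ge N$, the $j$th smallest impatience is thus at least $j$, and
$$\sum_iZ_i(t)\ge N(N+1)/2.$$
The printed bound fails for $N\ge6$ and large $T$, by a factor of order $N$.

### C. Bounded Costs Alone Do Not Suffice for Regret

The obstruction is of the kind identified in [13]. Take $N=1$, $\mu_0=1/2$, $b=1$, $T$ even, and $V=\sqrt T$. Let the cost be $2$ for $t<T/2$ and $0$ afterwards. Always serving meets the budget, both over $T$ rounds and in the long run, and has CTR $1/2$.

By Theorem 1, DONUT spends at most $T/2+o(T)$ in the first half. It therefore serves at most $T/4+o(T)$ times there, and its regret is at least $1/8-o(1)$. The right side of (10) tends to zero.

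## VII. Conclusion

One telescoping inequality underlies all three guarantees for DONUT. For i.i.d. availabilities and costs, the regret bound follows from it by averaging, a one-sided tail bound, and a variance computation. The printed regret and total impatience bounds need factors $\sqrt N$ and $N$, respectively, and no other constant has to be increased.

## Appendix A: The Telescoping Inequality

Let $M(t)$ be the maximum in (8) plus $bQ(t)$. Since DONUT attains the maximum,

$$M(t)=V\hat\mu(t)\cdot x(t)+\alpha Z(t)\cdot x(t)+Q(t)\big(b-\eta(t)\big).\tag{11}$$

Put $L(t)=\frac12Q(t)^2+\alpha\sum_iZ_i(t)$. Squaring (7) and using $0\le\eta(t)\le nW_{\max}$ gives
$$\tfrac12Q(t+1)^2-\tfrac12Q(t)^2\le C-Q(t)\big(b-\eta(t)\big).$$
Together with (2) and (11), this yields
$$L(t+1)-L(t)+M(t)\le C+N\alpha+V\hat\mu(t)\cdot x(t).$$
Sum over $t$, using $L(0)=0$ and $\hat\mu(t)\cdot x(t)\le n$:

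$$L(T)+\sum_tM(t)\le(C+N\alpha)T+V\sum_t\hat\mu(t)\cdot x(t)\le BT.\tag{12}$$

## Appendix B: Proof of Theorems 1 & 2

Taking $S=\emptyset$ in (8) gives $M(t)\ge bQ(t)\ge0$. Hence (12) gives $b\sum_tQ(t)\le BT$ and $Q(T)^2\le2BT$. By (7), $\sum_t\eta(t)\le bT+Q(T)$. This proves Theorem 1.

Taking $S=\{i\}$ gives $M(t)\ge\alpha Z_i(t)s_i(t)-W_{\max}Q(t)$. Since $s_i(t)$ is independent of $Z_i(t)$, (12) and Theorem 1 give
$$\alpha p_i\sum_t\mathbb EZ_i(t)\le BT\big(1+W_{\max}/\epsilon\big).$$
Dividing by $\alpha p_iT$ and using $p_i\ge p_{\min}$ proves (9). ∎

## Appendix C: Proof of Theorem 3

We use Hoeffding's inequality [12]: the mean of $k$ i.i.d. $[0,1]$-valued variables falls below its expectation by at least $r\ge0$ with probability at most $\exp(-2kr^2)$.

Since $\mathrm{Reg}(1)\le1$, we may assume $T\ge2$.

**Step 1: A maximum is at least an average.** For fixed $u\in\mathbb R^N$ and $q\ge0$, let
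$$g(u,q)=\mathbb E\max_{S\text{ admissible}}\sum_{i\in S}\big(u_i-qW_i(\tau)\big)s_i(\tau).$$
This does not depend on $\tau$. Every sequence of admissible sets satisfies $g(u,q)\ge u\cdot\mathbb Ex'(\tau)-q\,\mathbb E\eta'(\tau)$. Averaging and taking limits gives $g(u,q)\ge u\cdot y-qe$ for every profile.

Given the earlier rounds, $u=V\hat\mu(t)+\alpha Z(t)$ and $q=Q(t)$ are fixed, and $M(t)$ has conditional mean $g(u,q)+bq$. Therefore

$$\mathbb EM(t)\ge\mathbb E\big[V\hat\mu(t)+\alpha Z(t)\big]\cdot y+(b-e)\,\mathbb EQ(t).\tag{13}$$

**Step 2: The index is seldom too low.** List the observed clicks of model $i$ from the first $T$ rounds, followed by $a_i(T),a_i(T+1),\dots$. Whether a click enters this list is decided before it is drawn, so the entries are i.i.d. Bernoulli$(\mu_i)$. Let $\delta_{i,k}$ be the mean of the first $k$ entries minus $\mu_i$.

For $1\le t<T$, the event $\hat\mu_i(t)<\mu_i$ forces $\delta_{i,k}<-\sqrt{\log t/k}$ for some $1\le k\le t$. By Hoeffding's inequality, it has probability at most $t\cdot t^{-2}$. Counting $1$ for round $0$,

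$$\sum_t\mathbb E\big[(\mu_i-\hat\mu_i(t))^+\big]\le1+\sum_{t=1}^{T-1}\frac1t\le2+\log T.\tag{14}$$

**Step 3: The served indices are not much too high.** Consider $\sum_t(\hat\mu(t)-\mu)\cdot x(t)$. The first service of each model contributes at most $1$. For $k\ge1$, service number $k+1$ of model $i$ contributes at most $\sqrt{\log T/k}+\delta_{i,k}$.

These later services are indexed by $J=\{(i,k):1\le k<N_i(T)\}$, and $|J|\le\sum_iN_i(T)\le nT$. On every sample path, Cauchy–Schwarz gives
$$\sum_J\frac1{\sqrt k}\le2\sum_i\sqrt{N_i(T)}\le2\sqrt{nNT},\qquad \sum_J\delta_{i,k}\le\Big(nT\sum_i\sum_{k=1}^{T-1}\delta_{i,k}^2\Big)^{1/2}.$$
The last double sum has a deterministic range, and $\mathbb E\delta_{i,k}^2\le1/(4k)$. Its expectation is thus at most $N(1+\log T)/4\le N\log T$. By Jensen's inequality,

$$\sum_t\mathbb E\big[(\hat\mu(t)-\mu)\cdot x(t)\big]\le N+3\sqrt{nNT\log T}.\tag{15}$$

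**Step 4: The chain.** Fix a profile with $e\le b$. Apply (14), (13), (12), and (15), in that order:

$$\begin{aligned}
T\mu\cdot y-n(2+\log T)&\le\sum_t\mathbb E\hat\mu(t)\cdot y\\
&\le\frac1V\sum_t\mathbb EM(t)\\
&\le\frac{(C+N\alpha)T}V+\sum_t\mathbb E[\hat\mu(t)\cdot x(t)]\\
&\le\frac{(C+N\alpha)T}V+\sum_t\mathbb E[\mu\cdot x(t)]+N+3\sqrt{nNT\log T}.
\end{aligned}$$

Since $n\le N$ and $\log T\le T$, we have $N+2n\le3N$ and $n\log T\le\sqrt{nNT\log T}$. Dividing by $nT$ and taking the supremum over profiles proves (10). ∎

## Appendix D: Proof of Remark 3

*Arbitrary bounded costs.* Let $x'(t)$ be the service vector of a benchmark with $\mathbb E[\eta'(t)\mid\text{earlier rounds}]\le b$. Replace $R^*$ by $\frac1{nT}\sum_t\mathbb E[\mu\cdot x'(t)]$. Testing (8) with the benchmark's set gives $\mathbb EM(t)\ge V\mathbb E[\hat\mu(t)\cdot x'(t)]$, which replaces Step 1.

Steps 2 and 3 use no assumption on the costs. Summing (14) over all models, the chain holds with $N(2+\log T)$ in place of $n(2+\log T)$. With $\rho=N\log T/(nT)$, the regret is at most
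$$\frac{C+N\alpha}{nV}+\frac{3N}{nT}+\rho+3\sqrt\rho.$$
If $\rho\le1$, this implies (10). If $\rho>1$, then (10) holds because the regret is at most $1$.

*Exactly $n$ models.* Appendices A and C apply unchanged when only sets of size $n$ are admissible, so (10) holds.

A limit point of (4) for the policy with budget $b-\epsilon$ is a profile with $e\le b-\epsilon$. By (13), $\mathbb EM(t)\ge\epsilon\,\mathbb EQ(t)$. Now insert $i$ into each of that policy's sets, removing another model when necessary. This adds at most $W_{\max}$ energy per round and gives a profile with $y_i=p_i$ and $e\le b+W_{\max}$. By (13),
$$\mathbb EM(t)\ge\alpha p_i\,\mathbb EZ_i(t)-W_{\max}\,\mathbb EQ(t).$$
With these two lower bounds, the argument of Appendix B, taken in expectation, gives the queue bound $B/\epsilon$, (3), and (9). ∎
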